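\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\DD}{\mathbb D}
\newcommand{\Ev}{\mathbb E}
\newcommand{\Rat}{\mathsf{Rat}}
\newcommand{\Ker}{\mathsf{Ker}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\pn}{\mathsf{pn}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nil}{\mathbf 0}
\newcommand{\eps}{\varepsilon}
\newcommand{\ser}[1]{K\langle\!\langle #1\rangle\!\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\defeq}{\stackrel{\mathsf{def}}{=}}
\newcommand{\defn}[1]{\textbf{#1}}

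\begin{document}

\title[On Equational Completeness and Concurrency]{On Equational Completeness and Concurrency: Weighted Regular Programs and Tail-Recursive Choreographies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Interleaving is modelled algebraically by letting independent actions commute. When regular programs denote sets of traces, the resulting equivalence has in general no effective axiomatization. We prove that plain equational logic is nevertheless complete in two settings, with no restriction on which actions are independent.

First, let traces be counted, or weighted in any commutative ring. Then every identity between regular programs modulo commutations follows from the ring and scalar laws, the unfolding of guarded iteration, and the commutations themselves. No induction or coinduction rule is needed. This extends Krob's completeness theorem from free monoids to all finitely generated free partially commutative monoids. For unambiguous programs it also captures equality of the sets of traces.

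Second, consider tail-recursive choreographies with out-of-order execution, over finitely many instructions and uninterpreted tests. These programs need not terminate. For each finite set of definitions, all trace equivalences follow from the definitions, the swap laws and finitely many closed equations. Hence every such equivalence has a finite circular proof.

Both results come from one finiteness theorem for systems that read several inputs concurrently.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Equational logic is the most elementary way to reason about programs: one replaces a fragment by an equal one until two programs coincide. For sequential regular programs it is supported by several completeness theorems, and it underlies the treatment of programs in propositional dynamic logic (PDL). Concurrency adds one family of laws, the \emph{commutations} $ab=ba$ between independent actions. This paper asks when these laws account for all the equivalences that interleaving creates.

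\paragraph{Equational reasoning and the concurrency problem}
For sets of traces the answer is mostly negative. Equality of regular programs modulo commutations is undecidable (see~\cite{Kozen96}). Since inequality is semi-decidable, it has no effective axiomatization. Provability in Kleene algebra with commutations is undecidable too~\cite{Kuznetsov23,AZG25}. Xu et al.~\cite{XZKW26} recently located the boundary. Kleene algebra is complete and decidable when the reflexive closure of independence is transitive, and undecidable in every other case. Transitivity fails as soon as a process with two actions runs beside another process.

Acclavio, Montesi and Peressotti~\cite{AMP24} take this obstacle as the motivation for their operational PDL, in which programs are unfolded by an operational semantics instead of being compared as regular expressions. They apply it to choreographies~\cite{Montesi23}, whose instructions may be executed out of order. Their derivations may be infinite, and exploring all interleavings of a recursive choreography does in general produce infinitely many terms. They suggest separating the branching caused by interleaving from the branching caused by choices. They also leave decision problems and an algebraic counterpart of their approach to future work.

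Some positive results are known. If traces are counted, equivalence is decidable. This was proved by Harju and Karhum\"aki~\cite{HK91} for multitape automata and by Varricchio~\cite{Varricchio92} for arbitrary commutations; see also~\cite{Worrell13}, and~\cite{LS26} for an application to global protocols. These methods bound the length of a distinguishing trace. They do not derive a valid identity from the commutations. The difficulty is that two equivalent programs may run their processes at different, data-dependent speeds, so that corresponding executions drift arbitrarily far apart.\footnote{For deterministic automata with two tapes, Bird's algorithm~\cite{Bird73} does work by completing commutation diagrams.}

\paragraph{Main contributions and structure of the paper}
We prove two completeness theorems, for finite alphabets and arbitrary independence relations.
\begin{enumerate}
\item Over any commutative ring, a rational series that vanishes modulo commutations is a finite sum of terms $r\,(ab-ba)\,r'$, where $r,r'$ are rational and $a,b$ are independent (Theorem~\ref{thm:kernel}). Hence the axioms of Figure~\ref{fig:axioms} are complete for weighted regular programs with guarded iteration (Corollary~\ref{cor:complete}). Without commutations this is a theorem of Krob~\cite{Krob91}. For ordinary regular programs with guarded iteration, read as multisets of traces, it says that Kleene algebra becomes complete when idempotence and induction are replaced by additive cancellation (Corollary~\ref{cor:multiset}).

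\item Fix a finite set of tail-recursive choreography definitions, with tests treated as uninterpreted labels. Trace equivalence on the infinite set of choreographies over these definitions is generated, as a congruence, by the definitions, the swap laws and finitely many closed equations (Theorem~\ref{thm:basis}). Hence operational unfolding combined with equational reasoning always admits finite circular proofs (Corollary~\ref{cor:circular}). The basis depends on the definitions, and we give no bound on its size.
\end{enumerate}
The first theorem allows arbitrary nondeterministic or weighted choice and observes completed executions. The second observes all finite prefixes of executions, so it also applies to protocols that never stop, and its derivations stay inside the language of choreographies.

Section~\ref{sec:prelim} recalls weighted regular programs. Section~\ref{sec:finite} proves the finiteness theorem on which both results rest. We apply it to regular programs in Section~\ref{sec:regular} and to choreographies in Section~\ref{sec:chor}, and conclude in Section~\ref{sec:concl}. Further related work is credited where it is used.

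\section{Preliminary notions on weighted regular programs}\label{sec:prelim}

Fix a finite alphabet $\Sigma$ of actions and an irreflexive, symmetric \defn{independence relation} $I$ on $\Sigma$. Let $M$ be the quotient of $\Sigma^*$ by the equations $ab=ba$ for $(a,b)\in I$. The monoid $M$ is cancellative, and each of its elements is a finite class of words~\cite{DR95}.

Let $K$ be a commutative ring with unit. A \defn{series} is a formal sum of words with coefficients in $K$, and series form a $K$-algebra $\ser{\Sigma^*}$. A series $r$ is \defn{proper} if its constant term is $0$. In that case $r^*=\sum_{n\ge0}r^n$ is the inverse of $1-r$. The algebra $\Rat$ of \defn{rational series} is the least subalgebra that contains $\Sigma$ and the star of each of its proper elements. We use three standard facts~\cite{BR11}.
\begin{itemize}
\item[(R1)] A series is rational iff it equals $\lambda\bigl(\sum_{a\in\Sigma}a\,\mu(a)\bigr)^*\rho$ for a row $\lambda$, square matrices $\mu(a)$ and a column $\rho$ over $K$.
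\item[(R2)] The restriction of a rational series to a regular language is rational.
\item[(R3)] If $P$ is a square matrix of proper rational series, then $1-P$ has an inverse $P^*$ with rational entries.
\end{itemize}
Adding up the coefficients in each class of words defines an algebra morphism $\Rat\to\ser{M}$. We write $\Ker$ for its kernel.

\begin{definition}
The \defn{$K$-weighted regular programs} are given by
\[
\alpha,\beta ::= c \mid a \mid \alpha+\beta \mid \alpha\beta \mid \alpha^*
\qquad(c\in K,\ a\in\Sigma).
\]
Each program denotes a rational series $\sem\alpha$ in the evident way. Iteration is \defn{guarded}: $\alpha^*$ may be formed only if $\alpha$ is proper, that is, if $\sem\alpha$ is. We write $\alpha\equiv_I\beta$ if $\sem\alpha-\sem\beta\in\Ker$. We write $\Eq_K(I)\vdash\alpha=\beta$ if the equation follows from Figure~\ref{fig:axioms} by reflexivity, symmetry, transitivity and congruence.
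\end{definition}

\begin{figure}[t]
\[
\begin{array}{l@{\;:\quad}l}
\mathbf{Ring} & \text{the ring laws for } +,\ \cdot,\ 0,\ 1, \text{ with } -\alpha \text{ standing for } (-1)\alpha\\
\mathbf{Scal} & \text{scalars add and multiply as in } K, \text{ and } c\,\alpha=\alpha\, c\\
\mathbf{Star} & \alpha^*=1+\alpha\alpha^* \quad\text{and}\quad \alpha^*=1+\alpha^*\alpha \qquad(\alpha\text{ proper})\\
\mathbf{Com} & ab=ba \qquad ((a,b)\in I)
\end{array}
\]
\caption{The axioms of $\Eq_K(I)$.}
\label{fig:axioms}
\end{figure}

The sequential case is known.

\begin{theorem}[Krob~\cite{Krob91}; see {\cite[Chapter 4]{BR11}}]\label{thm:krob}
Let $K$ be a commutative ring. If $\sem\alpha=\sem\beta$, then $\Eq_K(\varnothing)\vdash\alpha=\beta$.
\end{theorem}

\begin{example}
Let $(a,b)\in I$. Since $a^*$ is the inverse of $1-a$, it provably commutes with $b$. Therefore
\[
(1-ab)\,a^*b^*=\bigl((1-a)+a(1-b)\bigr)\,a^*b^*=b^*+aa^*,
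\]
and so $a^*b^*=(ab)^*(b^*+aa^*)$. Running two loops one after the other equals running them in lockstep, although no bounded number of commutations relates their executions.
\end{example}

\section{A finiteness theorem for concurrent inputs}\label{sec:finite}

Let $\Gamma_1,\dots,\Gamma_k$ be finite, nonempty, disjoint alphabets, and let $T=\Gamma_1^*\times\dots\times\Gamma_k^*$, with unit $\eps$. We think of $w\in T$ as the contents of $k$ queues. Its \defn{length} is the vector $|w|\in\N^k$. Vectors are ordered componentwise, $m<n$ means $m\le n$ and $m\ne n$, and $\one=(1,\dots,1)$. We write $T_n$, $T_{\le n}$ and $T_{<n}$ for the finite sets of elements of length $n$, $\le n$ and $<n$.

\begin{definition}
A \defn{$T$-module} is a $K$-module $W$ with a $K$-linear right action $y\cdot w$ of $T$. For a $K$-submodule $V\subseteq W$, let $\Cl(V)$ be the least $K$-submodule that contains $V$ and contains $y$ whenever it contains $y\cdot T_n$ for some $n$.
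\end{definition}

All spans below are $K$-linear.

\begin{theorem}\label{thm:finite}
Let $K$ be a Noetherian commutative ring, $W$ a $T$-module, and $V$ the span of finitely many elements $v_1,\dots,v_\ell\in W$.
\begin{enumerate}
\item\label{it:basis} Every set $Y\subseteq\Cl(V)$ has a finite subset $Y_0$ with the following property. For each $y\in Y$ there is $m\in\N$ such that
\[
y\cdot T_n\subseteq\Span(Y_0\cdot T_{\le n})\qquad\text{for all } n\ge m\one.
\]
\item\label{it:corner} Suppose that for each $j$ there is $n_j\ne0$ with $v_j\cdot T_{n_j}\subseteq V$. Then for each $y\in V$ there is $n\in\N^k$ such that
\[
y\cdot T_n\subseteq\Span(y\cdot T_{<n}).
\]
\end{enumerate}
\end{theorem}

The monoid algebra of $T$ is in general not Noetherian, so Hilbert's basis theorem does not apply to $W$ directly. The plan is to combine all the letters of $\Gamma_i$ into one operator, which records the letter it has read in a coefficient. The $k$ operators commute, and the coefficients can be placed in a Noetherian ring. The use of series over an ordered group as coefficients is due to Harju and Karhum\"aki~\cite{HK91}.

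\subsection{Two lemmas from ring theory}

The monoid $T$ embeds in the direct product $G$ of the free groups on $\Gamma_1,\dots,\Gamma_k$. We use the following classical results~\cite{Neumann49a,Neumann49b}. The group $G$ has a total order invariant under multiplication on both sides. If $A,B\subseteq G$ are well ordered, then so is $AB$, and each element of $AB$ has finitely many factorisations in $A\times B$. If $A\subseteq G_{\ge1}$ is well ordered, then so is the monoid it generates.

Consequently the formal sums $\sum_g g\,c_g$ with $c_g\in K$ and well-ordered support form a ring $\DD$, the \defn{Malcev--Neumann ring}. Results like the next one are well known for generalised power series (see, e.g.,~\cite{Ribenboim92}). We include the proof.

\begin{lemma}\label{lem:noeth}
If $K$ is Noetherian, then $\DD$ is left Noetherian.
\end{lemma}
\begin{proof}
Let $H$ be a left ideal. Consider the elements of $H$ supported in $G_{\ge1}$. Their coefficients at $1$ form an ideal of $K$. Choose such elements $f_1,\dots,f_p$ whose coefficients $c_1,\dots,c_p$ at $1$ generate this ideal, and let $S$ be the monoid generated by their supports.

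Let $f\in H$. The set $Z=\operatorname{supp}(f)\,S$ is well ordered and satisfies $ZS\subseteq Z$. We define series $d_1,\dots,d_p$ supported in $Z$ by transfinite recursion, so that $f-\sum_jd_jf_j$ vanishes at each $z\in Z$. Its coefficient at $z$ depends only on the coefficients of the $d_j$ at positions $\le z$.

Suppose the parts $d_j^{<z}$ below $z$ are defined. Then $f'=f-\sum_jd_j^{<z}f_j$ lies in $H$ and is supported in $Z\cap G_{\ge z}$. So $z^{-1}f'\in H$ is supported in $G_{\ge1}$, and the coefficient of $f'$ at $z$ has the form $\sum_jb_jc_j$. Take $b_j$ as the coefficient of $d_j$ at $z$. In the end $f=\sum_jd_jf_j$.
\end{proof}

The second lemma is a form of Krull's intersection theorem. The proof is Herstein's (see~\cite{Kaplansky74}).

\begin{lemma}\label{lem:krull}
Let $R$ be a left Noetherian ring, $\mathfrak m$ the ideal generated by central elements $s_1,\dots,s_k$, and $L$ a finitely generated left $R$-module with $L=\mathfrak mL$. Then $y\in\mathfrak my$ for every $y\in L$.
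\end{lemma}
\begin{proof}
Suppose not, and let $N$ be maximal among the submodules that contain $\mathfrak my$ but not $y$. Fix $i$. The ascending chain of submodules $\{z\in L\mid s_i^pz\in N\}$ is constant from some $p$ on.

If $s_i^pL\not\subseteq N$, maximality gives $y=\nu+s_i^pz$ with $\nu\in N$ and $z\in L$. Then $s_i^{p+1}z=s_iy-s_i\nu\in N$. Hence $s_i^pz\in N$ and $y\in N$, which is false.

So a power of each $s_i$ maps $L$ into $N$. It follows that $L=\mathfrak m^qL\subseteq N$ for large $q$, again contradicting $y\notin N$.
\end{proof}

\subsection{Proof of the finiteness theorem}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\widehat W$ be the left $\DD$-module of formal sums $\sum_gg\,y_g$ with $y_g\in W$ and well-ordered support. We identify $y\in W$ with $1\,y$. Define
\[
t_i\Bigl(\sum_gg\,y_g\Bigr)=\sum_g\sum_{\gamma\in\Gamma_i}g\gamma\,(y_g\cdot\gamma).
\]
Each $t_i$ is $\DD$-linear, because it multiplies group elements on the right while $\DD$ acts on the left. The $t_i$ commute, because letters of different alphabets commute both in $G$ and in $T$. For $y\in W$ and $n\in\N^k$ we have
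\begin{equation}\label{eq:tn}
t^ny=\sum_{w\in T_n}w\,(y\cdot w).
\end{equation}

Thus $\widehat W$ is a module over the polynomial ring $\DD[t_1,\dots,t_k]$ in central variables. Localise it at the monomials in the $t_i$, and put $s_i=t_i^{-1}$. The result is a module over $R=\DD[s_1,\dots,s_k]$, which is left Noetherian by Lemma~\ref{lem:noeth} and Hilbert's basis theorem. We use the same name for an element of $W$ and for its image in the localisation. There, \eqref{eq:tn} reads
\begin{equation}\label{eq:sn}
y=s^n\sum_{w\in T_n}w\,(y\cdot w).
\end{equation}
Let $L$ be the $R$-submodule generated by $v_1,\dots,v_\ell$. It is Noetherian.

We first show how to return from the localisation to $W$. Suppose that $y,y_1,\dots,y_p\in W$ satisfy $y=\sum_jd_js^{m_j}y_j$ in the localisation, with $d_j\in\DD$ and $m_j\in\N^k$. If all coordinates of $n$ are large enough, then $t^ny=\sum_jd_j\,t^{n-m_j}y_j$ holds in $\widehat W$. Every coefficient on the right is a finite $K$-linear combination of coefficients of the $t^{n-m_j}y_j$. By~\eqref{eq:tn}, this gives
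\begin{equation}\label{eq:support}
y\cdot T_n\subseteq\Span\Bigl(\bigcup_jy_j\cdot T_{n-m_j}\Bigr).
\end{equation}

For part~\ref{it:basis}, the elements of $W$ whose image lies in $L$ form a $K$-submodule containing $V$. By~\eqref{eq:sn} it contains $\Cl(V)$. So $Y$ generates an $R$-submodule of $L$, which is already generated by a finite $Y_0\subseteq Y$. Apply~\eqref{eq:support} with all $y_j\in Y_0$.

For part~\ref{it:corner}, the hypothesis and~\eqref{eq:sn} give $v_j\in s^{n_j}L$. Hence $L=\mathfrak mL$ for $\mathfrak m=(s_1,\dots,s_k)$. By Lemma~\ref{lem:krull}, $y=\sum_jd_js^{m_j}y$ with every $m_j\neq0$. Apply~\eqref{eq:support}.
\end{proof}

\section{Completeness for regular programs with commutations}\label{sec:regular}

Let $J$ be the two-sided ideal of $\Rat$ generated by the elements $ab-ba$ with $(a,b)\in I$. It consists of the finite sums of terms $r(ab-ba)r'$ with $r,r'\in\Rat$. Clearly $J\subseteq\Ker$. In this section we prove the converse.

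\subsection{Reading a series one process at a time}

Assume $\Sigma\ne\varnothing$. Choose nonempty sets $\Sigma_1,\dots,\Sigma_k\subseteq\Sigma$ such that $(a,b)\notin I$ iff $a$ and $b$ lie in a common $\Sigma_i$. For instance, take all the sets $\{a,b\}$ with $(a,b)\notin I$, including the singletons. This is the usual distribution of actions over $k$ processes~\cite{DR95}.

Let $\Gamma_i$ be a copy of $\Sigma_i$ together with an end marker $\$_i$. For a word $x\in\Sigma^*$, let $\pi_i(x)\in\Gamma_i^*$ be its projection on $\Sigma_i$, and let $\pi(x)=(\pi_1(x),\dots,\pi_k(x))\in T$. A pair $(x,w)\in\Sigma^*\times T$ is \defn{consistent} if each $w_i$ is a prefix of the infinite word $\pi_i(x)\$_i\$_i\cdots$. For fixed $w$, the words consistent with $w$ form a regular language closed under commutations. We write $r|_w$ for the restriction of a series $r$ to this language.

\begin{definition}
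Consistent pairs are reduced by the rules
\[
(uav,\ \pi(a)\,w)\to(uv,\ w)\quad\text{if $a$ does not occur in $u$},
\qquad\qquad
(x,\ \$_i\,w)\to(x,\ w).
\]
We say that the first rule \defn{fires} $a$.
\end{definition}

If $(x,\pi(a)w)$ is consistent, then $a$ is the first letter of $\pi_i(x)$ whenever $a\in\Sigma_i$. So $a$ occurs in $x$, and its first occurrence is preceded only by letters independent of $a$. In particular, the second component of a consistent pair determines which rules apply.

Two distinct applicable rules remove letters from disjoint sets of queues, and they commute. Reduction terminates, so normal forms are unique. The same holds for reduction of the second component alone, and we write $\overline w$ for the normal form of $w$.

Moreover, suppose $(x,w)\to(x',w')$ and let $v\in T$. Then $(x,wv)$ is consistent iff $(x',w'v)$ is, and in that case $(x,wv)\to(x',w'v)$. Hence $T$ acts by partial functions on the consistent pairs in normal form: $(x,w)\cdot v$ is the normal form of $(x,wv)$ if this pair is consistent, and is undefined otherwise.

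For fixed $w$ and $v$ this function deletes a fixed number of letters from $x$, so it is finite-to-one. It therefore extends linearly to series, with undefined values read as $0$. For a series $r$ supported on words consistent with $w=\overline w$, we write the result as $(r,w)\cdot v=(r',\overline{wv})$. Firing a letter is the reordering derivative of Maarand and Uustalu~\cite{MU19}, here with weights.

\begin{lemma}\label{lem:fire}
Let $r$ be rational, let $(r,w)\cdot v=(r',\overline{wv})$, and let $z\in\Sigma^*$ list the letters fired in a reduction of $wv$ to $\overline{wv}$. Then $r'$ is rational and
\[
r|_{wv}\equiv z\,r'\pmod J.
\]
If $r\in\Ker$, then $r'\in\Ker$.
\end{lemma}
\begin{proof}
The series $r|_{wv}$ is rational by (R2). We follow it through the reduction. Removing an end marker does not change the series.

Consider a step that fires $a$, and let $q$ be the current series, represented as in (R1). In every word of its support, $a$ occurs and its first occurrence is preceded only by letters independent of $a$. Hence
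\[
q=\lambda\Bigl(\sum_{(a,b)\in I}b\,\mu(b)\Bigr)^*a\,\mu(a)\Bigl(\sum_{b\in\Sigma}b\,\mu(b)\Bigr)^*\rho=\sum_jg_j\,a\,h_j .
\]
The last sum is finite, the $h_j$ are rational, and the $g_j$ are rational over the letters independent of $a$. The step produces $q'=\sum_jg_jh_j$, which is rational.

The rational series that commute with $a$ modulo $J$ form a subalgebra containing the letters independent of $a$. It is closed under the star of proper series, because $g^*a-ag^*=g^*(ga-ag)g^*$. So it contains every $g_j$, and $q\equiv aq'\pmod J$. Induction on the reduction proves the first claim.

If $r\in\Ker$, then $r|_{wv}\in\Ker$, since we restrict to a union of classes. As $J\subseteq\Ker$, we get $zr'\in\Ker$. Since $M$ is cancellative, $r'\in\Ker$.
\end{proof}

We thus obtain a $T$-module
\[
W=\bigoplus_{w=\overline w}\ \{(r,w)\mid r\in\Rat\text{ is supported on words consistent with }w\}.
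\]

\subsection{Soundness and completeness}

\begin{theorem}\label{thm:kernel}
For every commutative ring $K$, finite alphabet $\Sigma$ and independence relation $I$, we have $\Ker=J$.
\end{theorem}
\begin{proof}
Let $r\in\Ker$. A representation (R1) of $r$ involves finitely many scalars, and these generate a Noetherian subring. So we may assume that $K$ is Noetherian. We argue by induction on $|\Sigma|$. If $\Sigma$ is empty, then $\Ker=0$. Otherwise we use the module $W$ above.

\emph{Step 1: applying the finiteness theorem.}
Let $r_1,\dots,r_p$ be the entries of $(\sum_aa\,\mu(a))^*\rho$. Then $r=\sum_j\lambda_jr_j$ and $r_j=\rho_j+\sum_{a,l}\mu(a)_{jl}\,a\,r_l$. Let $V\subseteq W$ be spanned by $(1,\eps)$ and the elements $(a\,r_j,\eps)$. It contains every $(r_j,\eps)$, and hence $(r,\eps)$.

For $w$ of length $|\pi(a)|\neq0$, the element $(a\,r_j,\eps)\cdot w$ is $(r_j,\eps)$ if $w=\pi(a)$, and $0$ otherwise. For $\gamma\in\Gamma_1$, the element $(1,\eps)\cdot\gamma$ is $(1,\eps)$ if $\gamma=\$_1$, and $0$ otherwise. So part~\ref{it:corner} of Theorem~\ref{thm:finite} applies to $(r,\eps)$ and yields a vector $n$.

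Write $(r,\eps)\cdot w=(y_w,\overline w)$. Every $y_w$ lies in $\Ker$ by Lemma~\ref{lem:fire}. Since $W$ is a direct sum, the conclusion of the theorem gives
\begin{equation}\label{eq:corner}
y_w\in\Span\{y_v\mid v\in T_{<n},\ \overline v=\overline w\}\qquad\text{for all } w\in T_n.
\end{equation}

\emph{Step 2: a guarded system of equations.}
Let $H$ be the $K$-module of all series congruent modulo $J$ to a sum $\sum_{v\in T_{\le n}}p_v\,y_v$ with every $p_v$ rational and proper. We claim that $y_w\in H$ for all $w\in T_{\le n}$.

The total number of letters of $\overline w$ is bounded on $T_{\le n}$. We use downward induction on this number. By~\eqref{eq:corner}, at each stage it suffices to treat $w\in T_{<n}$.

Choose $i$ with $|w|_i<n_i$, so that $w\gamma\in T_{\le n}$ for all $\gamma\in\Gamma_i$. A word consistent with $\overline w$ is consistent with $\overline w\gamma$ for exactly one $\gamma\in\Gamma_i$. So Lemma~\ref{lem:fire} gives
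\[
y_w=\sum_{\gamma\in\Gamma_i}y_w|_{\overline w\gamma}\equiv\sum_{\gamma\in\Gamma_i}z_\gamma\,y_{w\gamma}\pmod J,
\]
where $z_\gamma$ lists the letters fired in reducing $\overline w\gamma$. Each summand lies in $H$, for one of three reasons.
\begin{itemize}
\item Some letter is fired. Then $z_\gamma$ is proper.
\item No rule applies to $\overline w\gamma$. Then $z_\gamma$ is empty and $\overline{w\gamma}$ has one more letter than $\overline w$. So $y_{w\gamma}\in H$ by the downward induction.
\item No letter is fired, but an end marker $\$_j$ is removed. Then no word in the support of $y_{w\gamma}$ contains a letter of $\Sigma_j$. By (R1), $y_{w\gamma}$ is rational over the smaller alphabet $\Sigma\setminus\Sigma_j$, and it vanishes modulo the commutations of that alphabet. So $y_{w\gamma}\in J$ by the induction on $|\Sigma|$.
\end{itemize}

\emph{Step 3: solving the system.}
Let $\mathbf y$ be the finite column $(y_w)_{w\in T_{\le n}}$. Step~2 gives a matrix $P$ of proper rational series such that $(1-P)\mathbf y$ has all its entries in $J$. Multiplying by $P^*$ and using (R3), we see that $\mathbf y$ has all its entries in $J$. One of them is $y_\eps=r$.
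\end{proof}

\begin{corollary}\label{cor:complete}
For $K$-weighted regular programs, $\alpha\equiv_I\beta$ iff $\Eq_K(I)\vdash\alpha=\beta$.
\end{corollary}
\begin{proof}
The axioms hold in $\ser M$, which gives soundness. Conversely, let $\alpha\equiv_I\beta$. By Theorem~\ref{thm:kernel} there is a program $\delta=\sum_j\eta_j(a_jb_j-b_ja_j)\eta_j'$, with $(a_j,b_j)\in I$, such that $\sem\alpha=\sem{\beta+\delta}$. Theorem~\ref{thm:krob} derives $\alpha=\beta+\delta$, and $\mathbf{Com}$ with the ring laws derives $\delta=0$.
\end{proof}

\subsection{Programs without weights}

An \defn{ordinary} program is a $\Z$-weighted program whose only scalars are $0$ and $1$. It denotes a multiset of words. For such programs, $\alpha\equiv_I\beta$ says that each element of $M$ is produced equally often by $\alpha$ and by $\beta$. This can be axiomatized without subtraction.

\begin{corollary}\label{cor:multiset}
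For ordinary programs, $\alpha\equiv_I\beta$ iff $\alpha=\beta$ is derivable, using only ordinary programs, from the semiring laws, $\mathbf{Star}$, $\mathbf{Com}$ and the cancellation rule
\[
\text{from }\ \alpha+\delta=\beta+\delta\ \text{ infer }\ \alpha=\beta.
\]
\end{corollary}
\begin{proof}
Soundness is clear. Ordinary programs modulo derivability form a semiring with cancellative addition, which embeds in its ring of differences $S$. The constant term extends to a ring morphism $S\to\Z$.

By structural induction, each ordinary program is provably the sum of a natural number and a proper ordinary program. So an element of $S$ with constant term $0$ has the form $\eta-\theta$ with $\eta,\theta$ ordinary and proper. Put $\zeta=\eta^*\theta$. Then
\[
1-(\eta-\theta)=(1-\eta)(1+\zeta)
\qquad\text{and}\qquad
(1+\zeta)(1-\zeta)=(1-\zeta)(1+\zeta)=1-\zeta\zeta .
\]
By $\mathbf{Star}$, both $1-\eta$ and $1-\zeta\zeta$ are invertible in $S$. Hence so is $1-(\eta-\theta)$.

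We can therefore interpret every $\Z$-weighted program in $S$, preserving constant terms, by reading $\delta^*$ as $(1-\delta)^{-1}$. This interpretation satisfies $\Eq_\Z(I)$ and sends each ordinary program to its own class. Now apply Corollary~\ref{cor:complete}.
\end{proof}

An ordinary program is \defn{unambiguous} if it produces each element of $M$ at most once. Read as a PDL program, an ordinary program $\alpha$ has a modality $[\alpha]$.

\begin{corollary}\label{cor:pdl}
For unambiguous $\alpha,\beta$ and a propositional atom $p$, the following are equivalent.
\begin{enumerate}
\item $[\alpha]p\Leftrightarrow[\beta]p$ holds in all Kripke models in which the relations of independent actions commute.
\item $\alpha$ and $\beta$ produce the same subset of $M$.
\item $\alpha=\beta$ is derivable in the system of Corollary~\ref{cor:multiset}.
\end{enumerate}
\end{corollary}
\begin{proof}
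In such a model the relation of a word depends only on its class, so (2) implies (1). For the converse, take $M$ as the set of worlds, with actions given by right multiplication. Make $p$ false at a single world and evaluate at the unit. By unambiguity, (2) is equivalent to $\alpha\equiv_I\beta$, and hence to (3).
\end{proof}

\begin{remark}
Cancellation is not valid for sets, and derivations may pass through ambiguous programs. Corollary~\ref{cor:pdl} therefore does not assert that Kleene algebra itself is complete for unambiguous programs.
\end{remark}

\section{Equational reasoning meets out-of-order execution}\label{sec:chor}

The series of Section~\ref{sec:regular} record only completed executions. We now turn to an operational equivalence that also distinguishes programs which run forever.

\subsection{Choreographies and their swap laws}

Fix a finite nonempty set $\Ev$ of \defn{events}. Each event $e$ has a nonempty set $\pn(e)$ of processes and a finite nonempty set $\Gamma_e$ of \defn{outcomes}. The sets $\Gamma_e$ are disjoint. Events $e$ and $f$ are \defn{independent} if $\pn(e)\cap\pn(f)=\varnothing$. \defn{Choreographies} are the terms
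\[
C ::= \nil \mid X \mid e(C_a)_{a\in\Gamma_e}.
\]
Here $X$ ranges over the names of a fixed finite set $\Delta$ of definitions $X\defeq C$, with one definition for each name.

A communication, selection or assignment is an event with one outcome, and then we write $e;C$. A test has two outcomes, and then $e(C_1,C_2)$ is a conditional. Outcomes are uninterpreted labels, so we assume no logical relation between tests.

\begin{definition}
The events \defn{enabled} in $C$, and the \defn{residuals} $C/a$ for their outcomes $a$, are defined inductively.
\begin{description}
\item[Head.] The event $e$ is enabled in $C=e(C_a)_a$, and $C/a=C_a$.
\item[Delay.] If $f$ is independent of $e$ and enabled in every $C_a$, then $f$ is enabled in $C=e(C_a)_a$, and $C/b=e(C_a/b)_a$ for $b\in\Gamma_f$.
\item[Call.] If $X\defeq C$ and $e$ is enabled in $C$, then $e$ is enabled in $X$, and $X/a=C/a$.
\end{description}
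A \defn{trace} of $C$ is a finite word $x$ of outcomes for which the iterated residual $C/x$ is defined. We write $C\sim D$ if $C$ and $D$ have the same traces, and $C\sim_nD$ if they have the same traces of length at most $n$.
\end{definition}

No event is independent of itself. So at most one rule applies to a given term and event, and residuals are unique. If $C\sim D$, then $C$ and $D$ enable the same events and $C/a\sim D/a$ for all their outcomes.

\begin{remark}
This is the out-of-order semantics of symbolic choreographies in~\cite{AMP24}, with silent calls and without the stand-alone test instructions added there. The visible calls of~\cite{AMP24} are a special case: begin the body of each definition with one marker instruction for each participant. We do not rely on the adequacy results of~\cite{AMP24}.
\end{remark}

For independent events $e$ and $f$, the \defn{swap law} is
\[
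e\bigl(f(C_{ab})_{b\in\Gamma_f}\bigr)_{a\in\Gamma_e}
=
f\bigl(e(C_{ab})_{a\in\Gamma_e}\bigr)_{b\in\Gamma_f}.
\]
Such laws go back to Carbone and Montesi~\cite{CM13}, and are studied further in~\cite{CP14,HG22}. For a set $B$ of equations, we write $B\vdash C=D$ if $(C,D)$ lies in the least congruence containing $B$, the swap laws, and the equations $X=C'$ for $X\defeq C'$ in $\Delta$.

\begin{lemma}\label{lem:chor}
\leavevmode
\begin{enumerate}
\item\label{it:diamond} If distinct events $e,f$ are enabled in $C$, with $a\in\Gamma_e$ and $b\in\Gamma_f$, then $C/ab$ and $C/ba$ are defined and equal.
\item\label{it:hoist} If $e$ is enabled in $C$, then $\varnothing\vdash C=e(C/a)_{a\in\Gamma_e}$.
\item\label{it:cong} Each $\sim_n$, and hence $\sim$, is a congruence containing the swap laws and the definitions.
\end{enumerate}
\end{lemma}
\begin{proof}
(\ref{it:diamond}) We use induction on the derivation that $e$ is enabled. If $C=e(C_a)_a$, then $f$ is enabled by Delay, and both terms are $C_a/b$. The case of head $f$ is symmetric. For any other head, both events are enabled by Delay, and we apply the induction hypothesis to the branches. For a name we apply it to the body.

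(\ref{it:hoist}) We use the same induction. Head is trivial, and Call uses the definition. For Delay, with $C=g(C_c)_c$, the induction hypothesis and one swap give
\[
C=g\bigl(e(C_c/a)_a\bigr)_c=e\bigl(g(C_c/a)_c\bigr)_a=e(C/a)_a.
\]

(\ref{it:cong}) We prove congruence by induction on $n$, the case $n=0$ being trivial. Suppose $C_a\sim_{n+1}D_a$ for all $a\in\Gamma_e$. Then $e(C_a)_a$ and $e(D_a)_a$ enable the same events. Their residuals are either $C_a$ and $D_a$, or $e(C_a/b)_a$ and $e(D_a/b)_a$. In both cases they are related by $\sim_n$, in the second by the induction hypothesis.

A name and its body have the same residuals. The two sides of a swap law enable $e$ and $f$, with identical residuals. Either side enables a third event iff it is independent of $e$ and $f$ and enabled in every $C_{ab}$. The residuals then form another instance of the swap law. So the two sides have the same traces, by induction on length.
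\end{proof}

Part~\ref{it:hoist} lets a proof follow a single enabled event and ignore the others. It is an equational form of the separation between interleaving and choice suggested in~\cite{AMP24}.

\subsection{A finite basis for trace equivalence}

\begin{theorem}\label{thm:basis}
For all finite $\Ev$ and $\Delta$ there is a finite set $B$ of equations between choreographies such that, for all choreographies $C,D$ over $\Ev$ and $\Delta$,
\[
C\sim D\qquad\text{iff}\qquad B\vdash C=D.
\]
\end{theorem}
\begin{proof}
We construct a finite $B\subseteq{\sim}$ from which every pair of $\sim$ is derivable. The other direction then follows from Lemma~\ref{lem:chor}(\ref{it:cong}).

Let $k=|\Ev|$ and $T=\prod_{e\in\Ev}\Gamma_e^*$. A word $x$ of outcomes has an image $[x]\in T$, and we write $|x|\in\N^{\Ev}$ for the length of this image. For $\kappa=(C,D)$ in $\sim$ and a trace $x$ of $C$, we put $\kappa/x=(C/x,D/x)$, which is again in $\sim$. We identify pairs with equations.

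\emph{Step 1: a module of configurations.}
A configuration is a pair $(C,w)$ with $w\in T$. We reduce $(C,aw)$ to $(C/a,w)$ when the event of $a$ is enabled in $C$. Reduction terminates, and two distinct reductions commute by Lemma~\ref{lem:chor}(\ref{it:diamond}). So normal forms are unique. Appending to the queues preserves reductions. Hence $T$ acts on normal configurations, with $(C,w)\cdot v$ the normal form of $(C,wv)$.

Let $W$ be the free abelian group on the normal configurations. It is a $T$-module over $\Z$. Let $V$ be spanned by $(\nil,\eps)$ and the finitely many $(X,\eps)$. Since $(e(C_a)_a,\eps)\cdot a=(C_a,\eps)$ for $a\in\Gamma_e$, structural induction shows that $(C,\eps)\in\Cl(V)$ for every $C$.

For $\kappa=(C,D)$ in $\sim$, let $y_\kappa=(C,\eps)-(D,\eps)$. The same reductions apply to $(C,w)$ and $(D,w)$. Therefore
\begin{equation}\label{eq:pair}
y_\kappa\cdot w=(C/x,w')-(D/x,w')\qquad\text{for some trace $x$ with } w=[x]\,w'.
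\end{equation}
Apply part~\ref{it:basis} of Theorem~\ref{thm:finite} to $Y=\{y_\kappa\mid\kappa\in{\sim}\}$. Write the resulting subset as $Y_0=\{y_\kappa\mid\kappa\in A\}$ with $A\subseteq{\sim}$ finite. For $n\in\N^{\Ev}$, define the finite set
\[
B_n=\{\kappa/x\mid\kappa\in A,\ x\text{ a trace of }\kappa,\ |x|\le n\}.
\]

\emph{Step 2: from linear dependence to derivations.}
For $\kappa\in{\sim}$, let $m(\kappa)$ be the number that Theorem~\ref{thm:finite} provides for $y_\kappa$. We claim that
\begin{equation}\label{eq:derive}
B_n\vdash\kappa/z\qquad\text{whenever $z$ is a trace of $\kappa$, }\ n\ge|z|\ \text{ and }\ n\ge m(\kappa)\one.
\end{equation}
Fix $\kappa=(C,D)$ and $n$, and use downward induction on the number of letters of $z$.

Suppose some event $e$ enabled in $C/z$ has $|z|_e<n_e$. By the induction hypothesis, $B_n\vdash\kappa/za$ for every $a\in\Gamma_e$. Lemma~\ref{lem:chor}(\ref{it:hoist}) and congruence then give $B_n\vdash\kappa/z$.

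Otherwise, choose any $w'$ with $[z]w'\in T_n$. The queues of $w'$ are empty for all events enabled in $C/z$, so
\[
y_\kappa\cdot[z]w'=(C/z,w')-(D/z,w').
\]
This element lies in the span of $Y_0\cdot T_{\le n}$. Consider the free abelian group on the classes of choreographies modulo derivability from $B_n$. Map $W$ to this group by sending each configuration to the class of its choreography. By~\eqref{eq:pair}, this homomorphism vanishes on $Y_0\cdot T_{\le n}$. Hence $C/z$ and $D/z$ have the same class, which proves~\eqref{eq:derive}.

\emph{Step 3: one bound for all pairs.}
The vector $n$ in~\eqref{eq:derive} still depends on the pair. We remove this dependence with a hierarchy of thresholds, in the style of Rackoff~\cite{Rackoff78}. Choose numbers $0=N_0<N_1<\dots<N_k$ such that
\[
N_{j+1}\ge m(\kappa/u)\qquad\text{for all $\kappa\in A$ and all traces $u$ of $\kappa$ with } |u|\le(N_j+1)\one.
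\]
This is possible because each $j$ imposes finitely many conditions. Put $B=B_{N_k\one}$. We show that $B\vdash\kappa/x$ for every $\kappa\in A$ and every trace $x$ of $\kappa$, by induction on
\[
h(x)=\sum_{e\in\Ev}(k+1)^{|x|_e}.
\]

If $|x|\le N_k\one$, then $\kappa/x\in B$. Otherwise some coordinate of $|x|$ exceeds $N_k$. The other $k-1$ coordinates cannot meet all the $k$ intervals $(N_j,N_{j+1}]$ with $0\le j<k$. Fix such an interval that contains no coordinate. Call $e$ \emph{large} if $|x|_e>N_{j+1}$. At least one event is large, and every event that is not large has $|x|_e\le N_j$.

Write $x=uz$, where $u$ is the shortest prefix containing an outcome of a large event, and let $f$ be that event. Then $|u|\le(N_j+1)\one$, so $m(\kappa/u)\le N_{j+1}$. Put $n_e=\max(|z|_e,N_{j+1})$. Applying~\eqref{eq:derive} to the pair $\kappa/u$ and its trace $z$ gives $B_n\vdash\kappa/x$.

For large $e\ne f$ we have $n_e=|x|_e$. For $e=f$, and for every $e$ that is not large, we have $n_e\le|x|_f-1$. There are at most $k$ events of this second kind, so together they contribute less than $(k+1)^{|x|_f}$ to $\sum_e(k+1)^{n_e}$. Hence $h(x')<h(x)$ whenever $|x'|\le n$. By the induction hypothesis, every equation of $B_n$ is derivable from $B$. Therefore so is $\kappa/x$.

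We have shown that every $B_n$ is derivable from $B$. By~\eqref{eq:derive} with $z$ empty, every pair of $\sim$ is derivable from some $B_n$, and hence from $B$.
\end{proof}

\subsection{Finite circular proofs}

Theorem~\ref{thm:basis} plays the role that finite bisimulation bases play for context-free processes~\cite{Caucal90,CHS95}. We use it in the same way, through the following adaptation of Caucal's self-bisimulations.

\begin{definition}
A finite set $B$ of equations is \defn{self-proving} if, for each $(C,D)\in B$, the terms $C$ and $D$ enable the same events and $B\vdash C/a=D/a$ for all outcomes $a$ of these events.
\end{definition}

Together with the derivations of its residuals, such a set is a finite circular proof. Every cycle passes through an unfolding of the operational semantics, which corresponds to the operational rules of~\cite{AMP24}. All other steps are equational.

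\begin{corollary}\label{cor:circular}
$C\sim D$ iff $B\vdash C=D$ for some self-proving set $B$. A single $B$ serves for all choreographies over $\Ev$ and $\Delta$.
\end{corollary}
\begin{proof}
The basis of Theorem~\ref{thm:basis} is self-proving, because residuals of equivalent terms are equivalent. Conversely, let $B$ be self-proving. Trivially $B\subseteq{\sim_0}$. If $B\subseteq{\sim_n}$, then every equation derivable from $B$ lies in $\sim_n$ by Lemma~\ref{lem:chor}(\ref{it:cong}). This includes the residuals of $B$, so $B\subseteq{\sim_{n+1}}$. Thus everything derivable from $B$ lies in every $\sim_n$.
\end{proof}

\begin{example}
Let $a$ and $b$ be independent instructions, and let $X\defeq a;b;X$ and $Y\defeq a;a;b;Y$. The residual $X/a^n$ consists of $n$ copies of $b$ followed by $X$. So no finite bisimulation relates $X$ and $Y$. However,
\[
B=\{\,X=Y,\quad a;X=X,\quad b;X=X\,\}
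\]
is self-proving. Indeed, every term involved and every residual is a sequence of $a$'s and $b$'s followed by $X$ or $Y$. Each such term enables exactly $a$ and $b$, and is derivably equal to $X$.
\end{example}

\section{Conclusion}\label{sec:concl}

We have given two complete forms of equational reasoning about interleaving. For regular programs with guarded iteration and weights in a commutative ring, the commutations are all that must be added to the sequential axioms. For a finite set of tail-recursive choreography definitions, the swap laws need only finitely many further equations, and these can be certified by a finite circular proof. Both results come from treating the reading of each input queue as one variable of a Noetherian polynomial ring.

Several questions remain open. Our arguments give no bound on the size of derivations or bases. We do not know whether the circular proofs of Corollary~\ref{cor:circular} can be replaced by a rule of unique fixed points, nor whether Kleene algebra with commutations proves every valid equation between unambiguous programs. Finally, Theorem~\ref{thm:finite} needs finitely many generators and finitely many queues. Non-tail recursion breaks the first condition and process spawning breaks the second, so these two extensions of choreographic programming require a further idea.

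\end{document}
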